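# A short proof of the worst case complexity of the pruned dynamic programming algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pruned dynamic programming algorithm (pDPA) of Rigaill computes optimal segmentations of $n$ data-points with up to $K_{max}$ change-points. For a unidimensional parameter and unimodal losses it needs at worst $\mathcal O(K_{max}n^2)$ time and $\mathcal O(K_{max}n)$ space. This rests on the theorem that $N$ candidate change-points divide the parameter line into at most $2N-1$ intervals. We prove this theorem in a few lines and without induction. Each candidate is given a single interval, and the best candidate at a point is the first one whose interval contains that point. It then suffices to count endpoints. We also give a short proof of the $\mathcal O(n\log n)$ average complexity for the uniform loss.

**Keywords:** multiple change-point detection, dynamic programming, functional pruning, lower envelope

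## 1. Introduction

The best segmentations of a signal of length $n$ with $1$ to $K_{max}$ change-points can be computed by dynamic programming in $\mathcal O(K_{max}n^2)$ time (Auger and Lawrence, 1989). The pDPA (Rigaill, 2015, first circulated in 2010) is usually much faster. It regards the cost of each candidate last change-point as a function of the parameter $\mu$ of the last segment, and discards a candidate once it is best for no $\mu$.

This pruning has a price. The algorithm must store the region in which each candidate is best, and one region can consist of many intervals. Rigaill's main theorem says that $N$ candidates need only $2N-1$ intervals altogether. It follows that, up to a constant factor, the pDPA is never slower than plain dynamic programming.

Here we derive that theorem from one observation. Let $J_i$ be the set of $\mu$ at which candidate $i$ is at least as good as every *later* candidate. For unimodal losses $J_i$ is a single interval, and

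$$\text{the first best candidate at }\mu\quad=\quad\text{the first } i \text{ such that } \mu\in J_i .$$

The best candidate can therefore change only at an end of some $J_i$. As $J_N=\mathbb R$, there are at most $2N-2$ such ends.

**Related works.** The original proof (Rigaill, 2015, Appendix A) introduces a class of lower envelopes, shows that it is stable under deletion of candidates, and argues by induction on a rank. The induction step removes the last candidate, distributes the others among the components of a sublevel set, and adds up the bounds for these components. Fearnhead and Rigaill (2019, Theorem 4.1) give a version of the bound for convex losses defined in several pieces.

Computational geometry offers a second route. One checks that the sequence of best candidates contains no alternation $a\dots b\dots a\dots b$, and applies the bound $2N-1$ for Davenport–Schinzel sequences of order two (Davenport and Schinzel, 1965; Sharir and Agarwal, 1995). The counting is then done by a separate combinatorial lemma, which is usually proved by induction too. Our proof needs neither the recursive decomposition nor this lemma. Its only count is that an interval has two ends.

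The closest work to our argument is that of Pishchagina, Rigaill and Runge (2023, Proposition 1); see also Liehrmann and Rigaill (2023). To design pruning rules, they write the region of a candidate as an intersection of "future" sets minus a union of "past" sets, with one set for each pair of candidates. Our $J_i$ is their intersection of future sets. What we add is that the past sets can be replaced by $J_1,\dots,J_{i-1}$. All regions are then described by the same $N-1$ intervals instead of $\binom N2$, and the bound can be read off.

Other pruning rules use convex hulls (Romano et al., 2023, 2026) or duality (Runge et al., 2025). Our average case argument is a local convexity test in the spirit of the former. The algorithm and both complexity statements are due to Rigaill. Our contribution is their proofs, which rely on no outside result.

**Outline.** Section 2 fixes the notation, and Section 3 recalls the pDPA and checks that it is exact. Section 4 derives its worst case and average complexity from two counting results, proved in Appendices A and B. Appendix A contains the main theorem and can be read first.

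## 2. Change-point framework

**Data and loss.** We observe $Y_1,\dots,Y_n$. A loss $\gamma(Y_i,\mu)\in\mathbb R\cup\{+\infty\}$ is given for $\mu\in\mathbb R$. For the segment $Y_\tau,\dots,Y_{t-1}$ we write

$$\widetilde c_{\tau:t}(\mu)=\sum_{i=\tau}^{t-1}\gamma(Y_i,\mu),\qquad c_{\tau:t}=\min_\mu \widetilde c_{\tau:t}(\mu).$$

Empty sums are zero, and the minima are assumed to exist and to be finite.

**Segmentations.** For $t\ge K+2$, let $\mathbf{Cost}^K_t$ be the smallest total cost of a division of $Y_1,\dots,Y_{t-1}$ into $K+1$ non-empty segments. Then $\mathbf{Cost}^0_t=c_{1:t}$. For $K\geq 1$, sorting segmentations by the first index $\tau$ of their last segment gives

$$\mathbf{Cost}^K_{t+1}=\min_{K+1\le\tau\le t}\left\{\mathbf{Cost}^{K-1}_\tau+c_{\tau:t+1}\right\}.\tag{1}$$

We want $\mathbf{Cost}^K_{n+1}$ for $1\le K\le K_{max}<n$. The optimal segmentations are obtained by backtracking through the minimisers in (1).

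**Assumptions.** An interval is any convex subset of $\mathbb R$, possibly empty or a single point. A function $f$ is *unimodal* if $\{\mu\mid f(\mu)\le c\}$ is an interval for every real $c$. We work under the assumptions of Rigaill (2015, Section 5).

- **(U)** Every $\widetilde c_{\tau:t}$ is unimodal.
- **(C)** Such a function is stored in $\mathcal O(1)$ space. Adding the next loss to it, minimising it, and finding the interval on which it is at most a given constant each take $\mathcal O(1)$ time.

Neither convexity nor continuity is required.

## 3. Functional pruning

### 3.1. Key quantities and their update

Fix $K\geq 1$ and put $a_\tau=\mathbf{Cost}^{K-1}_\tau$. At time $t\geq K+1$ we consider:

1. the functional cost $C_{t,\tau}(\mu)=a_\tau+\widetilde c_{\tau:t}(\mu)$ of each candidate $\tau\in\{K+1,\dots,t\}$;
2. the smallest candidate $w_t(\mu)$ that minimises $C_{t,\tau}(\mu)$;
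3. the set $T_t$ of values taken by $w_t$, which are the candidates not pruned;
4. the list $L_t$, from left to right, of the maximal intervals on which $w_t$ is constant, each labelled by that constant.

The minimum in item 2 is finite, because $C_{t,t}=a_t$. Ties go to the older candidate, as in the description of the pDPA by Maidstone et al. (2017). The regions thus form a partition, as do the decompositions counted in Rigaill's theorem. Keeping ties is discussed in Appendix A.2.

**Property 1.** *For $K+1\le t\le n$,*

$$\mathbf{Cost}^K_{t+1}=\min_{\tau\in T_t}\ \min_\mu\ C_{t+1,\tau}(\mu),\tag{2}$$

$$w_{t+1}(\mu)=\begin{cases}w_t(\mu)&\text{if } C_{t+1,w_t(\mu)}(\mu)\le a_{t+1},\\ t+1&\text{otherwise.}\end{cases}\tag{3}$$

**Proof.** Going from $t$ to $t+1$ adds the same term $\gamma(Y_t,\mu)$ to the cost of every $\tau\le t$. Hence $w_t(\mu)$ minimises $C_{t+1,\tau}(\mu)$ over $\tau\le t$. Exchanging the minima over $\tau$ and $\mu$ in (1) gives (2).

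If $C_{t+1,w_t(\mu)}(\mu)>a_{t+1}$, the new candidate $t+1$ is the only minimiser. Otherwise the added term is finite, so strict inequalities between older candidates are preserved, and $w_t(\mu)$ is still the smallest minimiser. ∎

### 3.2. The algorithm

The pDPA first computes all $\mathbf{Cost}^0_t$ in one pass. Then, for $K=1,\dots,K_{max}$, it starts from the single interval $\mathbb R$ with label $K+1$ and constant function $a_{K+1}$. For $t=K+1,\dots,n$ it does the following.

1. Add $\gamma(Y_t,\cdot)$ to the function of each $\tau\in T_t$.
2. Record $\mathbf{Cost}^K_{t+1}$ and a minimising $\tau$, using (2).
3. For each interval $I$ of $L_t$, with label $\tau$, keep this label on $I\cap\{C_{t+1,\tau}\le a_{t+1}\}$. Give the label $t+1$, whose function is the constant $a_{t+1}$, to the rest of $I$.
4. Merge adjacent intervals with equal labels, and delete the functions whose label does not appear.

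By (3) the resulting list is $L_{t+1}$, so the algorithm is exact.

**An example.** Take the quadratic loss, $K=1$, $t=4$, and the values $Y_1=0$, $Y_2=0.5$, $Y_3=0.4$ used by Rigaill. Then $a_2=0$, $a_3=0.125$ and $a_4=0.14$. Comparing each candidate with the later ones only gives

$$J_2\approx[0.190,\,0.710],\qquad J_3\approx[0.278,\,0.522],\qquad J_4=\mathbb R .$$

Give each $\mu$ to the first of these intervals that contains it. Candidate $3$ receives nothing, since $J_3\subset J_2$, and is pruned. The labels of $L_4$ read $4,2,4$.

## 4. Complexity for a unidimensional parameter

### 4.1. Worst case complexity

**Proposition 2.** *Under (U) and (C) we have $|L_t|\le 2|T_t|-1$, and step $t$ takes $\mathcal O(|T_t|)$ time. The pDPA needs at worst $\mathcal O(K_{max}n^2)$ time and $\mathcal O(K_{max}n)$ space.*

**Proof.** Suppose first that the losses are finite. For $\tau<s\le t$, cancelling common terms gives

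$$\{C_{t,\tau}\le C_{t,s}\}=\{\widetilde c_{\tau:s}\le a_s-a_\tau\},\tag{4}$$

which is an interval by (U). Removing the candidates outside $T_t$ does not change $w_t$. Theorem A.1, applied to $(C_{t,\tau})_{\tau\in T_t}$, thus gives $|L_t|\le2|T_t|-1$. Appendix A.2 checks that the same holds when losses may be infinite.

By (U), operation 3 splits each interval into at most three. By (C), all four operations therefore take $\mathcal O(|L_t|)=\mathcal O(|T_t|)$ time and space. There are at most $K_{max}n$ steps and $|T_t|\le n$, which gives the time bound. Besides the current list and functions, only the $\mathcal O(K_{max}n)$ values recorded in operation 2 are kept. ∎

### 4.2. Average complexity for the uniform loss and $K_{max}=1$

For positive data, minus the log-likelihood of the uniform distribution on $[0,\mu]$ is

$$\gamma(y,\mu)=\begin{cases}\log\mu&\text{if }\mu\ge y,\\+\infty&\text{otherwise.}\end{cases}$$

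A sum of such losses is determined by the number of data-points and their maximum. It is infinite below that maximum and increasing from there on, and it satisfies (U) and (C).

**Proposition 3.** *Take this loss and $K_{max}=1$. If the $Y_i$ are positive, independent, and have the same continuous distribution, then $E|T_t|\le2+2\log t$, and the pDPA runs in expected time $\mathcal O(n\log n)$.*

**Proof.** By Lemma B.1, a candidate $3\le\tau\le t-1$ belongs to $T_t$ only if $Y_\tau$ is the largest of $Y_1,\dots,Y_\tau$, or $Y_{\tau-1}$ is the largest of $Y_{\tau-1},\dots,Y_{t-1}$. By symmetry these events have probabilities $1/\tau$ and $1/(t-\tau+1)$. Counting the candidates $2$ and $t$ separately, we get

$$E|T_t|\le2+\sum_{\tau=3}^{t-1}\left(\frac1\tau+\frac1{t-\tau+1}\right)\le2+2\log t .$$

Step $t$ takes $\mathcal O(|T_t|)$ time by Proposition 2, and we sum over $t\le n$. ∎

## 5. Conclusion

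The regions stored by the pDPA are the visible parts of a stack of intervals, one per candidate, with older candidates on top. This explains the bound $2N-1$, and with it the worst case complexity.

**Future work.** Identity (5) below does not depend on the dimension of $\mu$. For convex losses on $\mathbb R^p$ it describes the regions as the visible parts of a stack of convex sets. We do not know whether this leads to a cheaper exact pruning test when $p\ge2$.

## Appendix A. Counting the intervals

### A.1. The main theorem

**Theorem A.1.** *Let $F_1,\dots,F_N:\mathbb R\to\mathbb R$ be such that $I_{ij}=\{\mu\mid F_i(\mu)\le F_j(\mu)\}$ is an interval whenever $i<j$. Let $w(\mu)$ be the smallest $i$ that minimises $F_i(\mu)$. Then $\mathbb R$ can be partitioned into at most $2N-1$ intervals on each of which $w$ is constant.*

**Proof.** Put $J_i=\bigcap_{j>i}I_{ij}$, with $J_N=\mathbb R$. Each $J_i$ is an interval. We have $\mu\in J_{w(\mu)}$, because $w(\mu)$ is a minimiser. For $i<w(\mu)$ we have $F_i(\mu)>F_{w(\mu)}(\mu)$, so $\mu\notin J_i$. Hence

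$$w(\mu)=\min\{i\mid\mu\in J_i\}.\tag{5}$$

Cut the line at the finite ends of each non-empty $J_i$ with $i<N$, leaving an endpoint on the side of $J_i$ exactly when it belongs to $J_i$. These at most $2N-2$ cuts produce at most $2N-1$ intervals. Each of them lies inside or outside each $J_i$, so $w$ is constant on it by (5). ∎

Rigaill states the theorem for real functions of the form

$$B(\mu)=\min_{1\le i\le N}\Big\{u_i+\sum_{k=i+1}^{N+1}f_k(\mu)\Big\},$$

where the $u_i$ are real numbers and all sums of the $f_k$ are unimodal. The *rank* of $B$ is the least $N$ in such a representation. Its *order* is the least size of a partition of $\mathbb R$ into intervals on each of which one term attains the minimum throughout.

**Corollary A.2 (Rigaill's theorem).** *For every such $B$, $\ \operatorname{order}(B)\le2\operatorname{rank}(B)-1$.*

**Proof.** Let $F_i$ be the $i$-th term. For $i<j$, the set $I_{ij}=\{f_{i+1}+\dots+f_j\le u_j-u_i\}$ is an interval. Theorem A.1 thus applies to every representation, in particular to one with $N=\operatorname{rank}(B)$. ∎

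### A.2. Remarks

**Sharpness.** Take $u_i=i^2$ and $f_k(\mu)=\mu^2$, so that $F_{i+1}-F_i=2i+1-\mu^2$. Outside a finite set the minimiser is unique, and from left to right it reads $N,\dots,2,1,2,\dots,N$. Exactly $2N-1$ intervals are needed.

**Infinite losses.** Allow the value $+\infty$, with $\min_iF_i$ finite everywhere, and put $I_{ij}=\{F_i\le F_j\}\cap\{F_i<\infty\}$. If these sets are intervals, the proof of Theorem A.1 applies unchanged, since $F_{w(\mu)}(\mu)$ is finite. In Proposition 2 the minimum is at most $a_t$, and the set in (4) becomes

$$\{\widetilde c_{\tau:s}\le a_s-a_\tau\}\cap\{\widetilde c_{\tau:t}<\infty\}.$$

By (U) the second set is an increasing union of intervals, so the intersection is again an interval.

**Keeping ties.** Rigaill's pseudo-code leaves a tied value of $\mu$ to all the tied candidates. Suppose that for $i<j$ the real function $F_i-F_j$ is unimodal and has finitely many roots, as for the quadratic loss. Each root is then an end of $I_{ij}$, since otherwise it would lie between two points where $F_i-F_j<0$.

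So if $i$ is a minimiser at $\mu$ but not the last one, then $\mu\in J_i$ is an end of some $I_{ij}\supset J_i$, and hence an end of $J_i$. There are at most $2N-2$ such pairs $(i,\mu)$. At each $\mu$, the minimisers other than the last are as many as those other than the first. Keeping all ties therefore adds at most $2N-2$ labelled points to the partition.

## Appendix B. Surviving candidates for the uniform loss

We take the loss of Section 4.2, positive data and $K=1$. With $M_i=\max(Y_1,\dots,Y_i)$ we have $a_\tau=(\tau-1)\log M_{\tau-1}$. Like Rigaill (2015, Appendix B), we relate survival to running maxima. We do so by comparing a candidate with its two neighbours, which avoids computing its region.

**Lemma B.1.** *If $3\le\tau\le t-1$ and $\tau\in T_t$, then $Y_\tau=M_\tau$ or $Y_{\tau-1}=\max(Y_{\tau-1},\dots,Y_{t-1})$.*

**Proof.** Let $\tau=w_t(\mu)$ and suppose that both equalities fail. The first failure gives $M_\tau=M_{\tau-1}$, a value that we call $M$. As $C_{t,\tau}(\mu)$ is finite, the second gives $\mu\ge\max(Y_\tau,\dots,Y_{t-1})>Y_{\tau-1}$. The losses of $Y_{\tau-1},\dots,Y_{t-1}$ at $\mu$ thus all equal $\log\mu$.

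At $\mu$, candidate $\tau$ is strictly better than $\tau-1$ and no worse than $\tau+1$. Together with $M_{\tau-2}\le M$, this gives

$$\log M\ \le\ a_\tau-a_{\tau-1}\ <\ \log\mu\ \le\ a_{\tau+1}-a_\tau\ =\ \log M,\tag{6}$$

a contradiction. ∎

**Keeping ties.** The logarithmic bound also holds if we count every $\tau<t$ that, for some $\mu$, has a finite cost that is minimal among the candidates before $t$. Suppose such a $\tau$ lies in $\{3,\dots,t-2\}$ and satisfies neither equality of the lemma. Then (6) holds with weak inequalities, so $\mu=M=M_{t-1}$. The inequality $C_{t,\tau}(\mu)\le C_{t,2}(\mu)$ now reads $\log M\le\log Y_1$, which forces $Y_1=M_{t-1}$. This event has probability $1/(t-1)$, so these candidates add at most $1$ to the expectation. Candidate $t-1$ adds at most $1$ more.
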